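# A SHORT CONVERGENCE PROOF FOR THE OUTCOME SPACE ALGORITHM OF THANG AND KIM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thang and Kim gave a branch and bound algorithm for maximizing a continuous, strictly increasing function of two concave criteria over a compact convex set. Their convergence theorem says that the algorithm is finite for every positive tolerance, and that an infinite run has a globally optimal cluster point. We derive this theorem from one elementary inequality: each branching lowers the sum of the squared chord lengths by at least twice the squared projection distance. The argument uses neither the accumulated cuts nor the topology of the efficient set. It also shows that every cluster point of an infinite run is optimal.

*2020 Mathematics Subject Classification.* Primary: 90C29; Secondary: 90C26.

*Key words and phrases.* Global optimization, efficient set, outcome space, branch and bound, convergence.

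## 1. Introduction

We consider the problem

$$\max\ \varphi(f(x))\quad\text{s.t. } x\in X, \tag{GP}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and $f=(f_1,f_2):\mathbb R^n\to\mathbb R^2$ has concave components. The function $\varphi$ is continuous and increasing on $\mathbb R^2$, or merely on a product of intervals containing $f(X)$. Here *increasing* means that $\varphi(y)>\varphi(z)$ whenever $y\ge z$ componentwise and $y\ne z$. These assumptions hold throughout.

For example, let $g_0,\dots,g_m$ be concave, with $g_1,\dots,g_m$ positive on $X$. Maximizing $g_0+g_1\cdots g_m$ corresponds to $f=(g_0,(g_1\cdots g_m)^{1/m})$ and $\varphi(y)=y_1+y_2^m$. This case is covered below, since we use only that $f$ is continuous and concave on $X$.

Algorithm OS of Thang and Kim [9] solves Problem (GP) in the plane of outcomes. It encloses arcs of the efficient set in triangles, finds a maximizer $\hat z^k$ of $\varphi$ over these triangles, and splits an arc at the projection $p^k$ of $\hat z^k$. Their main result [9, Proposition 3] states that a run can be infinite only if the tolerance is zero, and that it then has a globally optimal cluster point.

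The only earlier proof known to us is the original one, which follows the cutting plane pattern of Kelley [5]. It extracts a convergent subsequence and obtains a contradiction from the cut that one iterate imposes on a later one. Consecutive terms of a subsequence need not come from consecutive iterations, so this requires the triangles to respect all earlier cuts, including those made on other branches. The proof also relies on a quoted theorem that the efficient set is homeomorphic to a closed interval. Recent analyses of related outer approximation methods [1, 7] likewise compare different iterations, through packing arguments.

Our proof looks at one branching at a time. If the arc being split has endpoints $a$ and $b$, then three non-acute angles give

$$\|a-p^k\|^2+\|p^k-b\|^2+2\|\hat z^k-p^k\|^2\le\|a-b\|^2 .$$

These inequalities telescope, so $\hat z^k-p^k\to0$ along the whole sequence, and the theorem follows by continuity. No result of [9] is assumed. In particular, we prove the geometric facts that make the algorithm well defined, which are stated there largely without proof.

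The ingredients are classical. Telescoping the projection inequality is standard for Fejér monotone methods [3]. Sums of squared lengths in a right triangle appear in Newman [6, Problem 57]; see also [2, Lemma 6.1]. Enclosures by chords and tangents are analysed, for other branching rules, by Rote [8]. Our contribution is to combine the first two ideas into a potential for Algorithm OS.

Section 2 passes to the outcome space. Section 3 describes bounding and branching and proves the inequality above. Section 4 states the algorithm and proves the theorem (Proposition 4). Sections 5 and 6, which the proof does not need, give an application and an example.

## 2. The problem in the outcome space

Put $Z=f(X)-\mathbb R^2_+$. This set is closed because $f(X)$ is compact, and convex because $f_1,f_2$ are concave. A point $a\in Z$ is *efficient* if no other point $z\in Z$ satisfies $z\ge a$. Writing $E(Z)$ for the set of efficient points, we have, for $\{i,j\}=\{1,2\}$,

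$$a\in E(Z),\quad z\in Z,\quad z_i\ge a_i\quad\Longrightarrow\quad z_j\le a_j. \tag{1}$$

Algorithm OS addresses the problem

$$\max\ \varphi(z)\quad\text{s.t. } z\in E(Z). \tag{OP$_2$}$$

A *normal* at $a\in Z$ is a vector $d\ne0$ such that $\langle d,z-a\rangle\le0$ for all $z\in Z$. Since $a-\mathbb R_+^2\subseteq Z$, every normal satisfies $d\ge0$.

The only result we quote is the projection theorem [4, Theorem 3.16]: each $z\in\mathbb R^2$ has a unique nearest point $p$ in the nonempty closed convex set $Z$, and

$$\langle z-p,\,y-p\rangle\le0\qquad\text{for all } y\in Z. \tag{2}$$

Let $z^{\rm start}$ be obtained by maximizing first $z_2$ and then $z_1$ over $f(X)$, and let $z^{\rm end}$ be obtained in the opposite order. Both points are efficient, and the first coordinate of every efficient point lies in $[z_1^{\rm start},z_1^{\rm end}]$. If they coincide, then $E(Z)$ is a single point. As in [9], we exclude this trivial case.

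For efficient points $a,b$ with $a_1<b_1$, and hence $a_2>b_2$, define the *arc* from $a$ to $b$ and its right triangle by

$$\mathcal E=\{z\in E(Z)\mid a_1\le z_1\le b_1\},\qquad T(\mathcal E)=\operatorname{conv}\{a,\,b,\,(b_1,a_2)\}.$$

Thus $T(\mathcal E)$ consists of the points $z\le(b_1,a_2)$ that lie on or above the line $ab$.

**Proposition 1.** *For every arc $\mathcal E$:*

i) $\mathcal E\subseteq T(\mathcal E)\cap Z$;

ii) *every maximizer of $\varphi$ on $T(\mathcal E)\cap Z$ is efficient.*

*Proof.* i) A point of $\mathcal E$ is at most $(b_1,a_2)$ by (1). Being efficient, it cannot lie strictly below the chord $[a,b]\subseteq Z$.

ii) Let $z$ be a maximizer, and let $y\in Z$ satisfy $y\ge z$. Then $y\ge(a_1,b_2)$, so $y\le(b_1,a_2)$ by (1). Like $z$, the point $y$ lies on or above the line $ab$. Hence $y\in T(\mathcal E)\cap Z$, and $y=z$ because $\varphi$ is increasing. $\square$

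The arc from $z^{\rm start}$ to $z^{\rm end}$ is $\mathcal E_0=E(Z)$. Write $T_0=T(\mathcal E_0)$. By Proposition 1,

$$\text{the solutions of (OP}_2\text{) are exactly the maximizers of }\varphi\text{ on the compact set }T_0\cap Z. \tag{3}$$

Let $\varphi^*$ be the optimal value. Every triangle $T(\mathcal E)$ lies in $T_0$, because $a,b\in T_0$ and $a\le(b_1,a_2)\le(z_1^{\rm end},z_2^{\rm start})$.

## 3. Basic operations

### 3.1. Bounding on an arc

The algorithm stores each arc $\mathcal E$ with normals $d^a,d^b$ at its endpoints $a,b$. If these are linearly dependent, it sets $S(\mathcal E)=[a,b]$. Otherwise the two supporting lines meet at a point $c$, and it sets $S(\mathcal E)=\operatorname{conv}\{a,b,c\}$.

**Proposition 2.** $T(\mathcal E)\cap Z\subseteq S(\mathcal E)\subseteq T(\mathcal E)$.

*Proof.* The claim is invariant under translations and positive scalings of the axes, so let $a=(0,1)$ and $b=(1,0)$. From $d^a\ge0$ and $\langle d^a,b-a\rangle\le0$ we get $0\le d_1^a\le d_2^a$, and symmetrically at $b$. The two supporting half-planes are therefore

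$$\sigma z_1+z_2\le1,\qquad z_1+\tau z_2\le1,\qquad\text{with }\sigma,\tau\in[0,1].$$

If $\sigma=1$ or $\tau=1$, one supporting line is $ab$, and $S(\mathcal E)=[a,b]=T(\mathcal E)\cap Z$. Otherwise

$$c=\frac{(1-\tau,\,1-\sigma)}{1-\sigma\tau}\le(1,1),\qquad c_1+c_2-1=\frac{(1-\sigma)(1-\tau)}{1-\sigma\tau}>0,$$

so $S(\mathcal E)\subseteq T(\mathcal E)$. In this case $S(\mathcal E)$ is the intersection of the two supporting half-planes with $\{z_1+z_2\ge1\}$, and all three contain $T(\mathcal E)\cap Z$. $\square$

Let $\hat z(\mathcal E)$ be any maximizer of $\varphi$ on $S(\mathcal E)$, and put $\alpha(\mathcal E)=\varphi(\hat z(\mathcal E))$. Since $\varphi$ is increasing, it suffices to search the upper sides of $S(\mathcal E)$, as is done in [9].

**Remark 1.** By Propositions 1 and 2, $\varphi\le\alpha(\mathcal E)$ on $\mathcal E$. If $\hat z(\mathcal E)\in Z$, as always happens when $S(\mathcal E)=[a,b]$, then $\hat z(\mathcal E)$ maximizes $\varphi$ on $T(\mathcal E)\cap Z$ and is therefore efficient.

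### 3.2. Branching at a projection

Part i) of the next proposition shows that a projection does split the arc. Part ii) is the inequality that gives convergence.

**Proposition 3.** *Let $\mathcal E$ be the arc from $a$ to $b$, let $z\in T(\mathcal E)\setminus Z$, and let $p$ be the projection of $z$ on $Z$. Then:*

i) *$z-p$ is a normal at $p$, the point $p$ is efficient, and $a_1<p_1<b_1$;*

ii) $\|a-p\|^2+\|p-b\|^2+2\|z-p\|^2\le\|a-b\|^2$.

*Proof.* i) By (2), $d=z-p$ is a normal at $p$, so $d\ge0$. If $d_1=0$, then $d_2>0$, and (2) with $y=a$ gives $a_2\le p_2<z_2$. This is impossible for $z\in T(\mathcal E)$. Hence $d_1>0$, and symmetrically $d_2>0$. Now (2) shows that $p$ is efficient. Finally, $p_1<z_1\le b_1$ and $p_2<z_2\le a_2$, and the latter forces $a_1<p_1$ by (1).

ii) Each coordinate of $z$ lies between the corresponding coordinates of $a$ and $b$, so $\langle a-z,b-z\rangle\le0$. This inequality, and (2) with $y=a$ and $y=b$, give respectively

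$$\begin{aligned}
\|a-z\|^2+\|z-b\|^2&\le\|a-b\|^2,\\
\|a-p\|^2+\|z-p\|^2&\le\|a-z\|^2,\\
\|p-b\|^2+\|z-p\|^2&\le\|z-b\|^2.
\end{aligned}$$

Add the three lines. $\square$

## 4. The algorithm and its convergence

Fix a tolerance $\varepsilon\ge0$. We restate the algorithm of [9], writing $\bar z^k$ for the best feasible point found so far and $\beta_k=\varphi(\bar z^k)$. Ties may be broken arbitrarily.

**Algorithm OS**

**Initialization.** Give $\mathcal E_0$ the normals $(0,1)$ at $z^{\rm start}$ and $(1,0)$ at $z^{\rm end}$. Let $\bar z^0$ be the better of these two points. Put $\mathcal R_0=\{\mathcal E_0\}$ and $k=0$.

**Step 1 (Selection).** Choose $\mathcal E_k\in\mathcal R_k$ with the largest bound $\alpha(\mathcal E_k)$. Put $\hat z^k=\hat z(\mathcal E_k)$ and $\alpha_k=\varphi(\hat z^k)$.

**Step 2 (Branching).** Let $p^k$ be the projection of $\hat z^k$ on $Z$. Replace $\mathcal E_k$ by the two arcs into which $p^k$ divides it. Their normal at $p^k$ is $\hat z^k-p^k$, scaled to have coordinate sum one.

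**Step 3 (Update and rejection).** Let $\bar z^{k+1}$ be the best point among $\bar z^k$, $p^k$, and the points $\hat z(\mathcal E)$ of those new arcs for which $S(\mathcal E)$ is a segment. Let $\mathcal R_{k+1}$ consist of the current arcs satisfying

$$\alpha(\mathcal E)-\beta_{k+1}>\varepsilon(|\beta_{k+1}|+1), \tag{4}$$

and reject the others.

**Step 4 (Stopping).** If $\mathcal R_{k+1}=\emptyset$, return $\bar z^{k+1}$. Otherwise increase $k$ by one and repeat from Step 1.

**Remark 2.** If $\hat z^k\in Z$, the normal in Step 2 is undefined. This case is not treated in [9], but it can occur (Section 6). By Remark 1, $\hat z^k$ is then efficient, and it attains the largest remaining bound. We therefore set $\bar z^{k+1}=\hat z^k$, reject all arcs and stop. In every other case Step 2 is well defined by Propositions 2 and 3(i). All the points $p^k$ and $\bar z^k$ are efficient.

We can now prove the convergence theorem [9, Proposition 3], in a slightly stronger form. Put $D=\|z^{\rm start}-z^{\rm end}\|$.

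**Proposition 4.** *Every run of Algorithm OS satisfies*

$$\sum_k\|\hat z^k-p^k\|^2\le\tfrac12D^2. \tag{5}$$

*If the run is infinite, then $\varepsilon=0$. In that case each of the sequences $\{\hat z^k\}$, $\{p^k\}$, $\{\bar z^k\}$ has a cluster point, and every such point is a global optimal solution of Problem* (OP$_2$).

*Proof.* Let $V_k$ be the sum of the squared chord lengths $\|a-b\|^2$ of the arcs in $\mathcal R_k$. Rejecting arcs cannot increase this sum, so Proposition 3(ii) gives

$$V_{k+1}+2\|\hat z^k-p^k\|^2\le V_k .$$

Since $V_0=D^2$ and $V_k\ge0$, summation yields (5).

Put $\delta_k=\varphi(\hat z^k)-\varphi(p^k)$. For $k\ge1$, the arc $\mathcal E_k$ passed test (4) in iteration $k-1$. Hence

$$\beta_k+\varepsilon<\alpha_k=\varphi(p^k)+\delta_k\le\beta_{k+1}+\delta_k. \tag{6}$$

Suppose that the run is infinite. Then $\delta_k\to0$, by (5) and the uniform continuity of $\varphi$ on $T_0$. The nondecreasing sequence $\beta_k$ has a limit $\beta\le\varphi^*$. Letting $k\to\infty$ in (6) shows that $\varepsilon=0$ and that $\alpha_k$ and $\varphi(p^k)$ tend to $\beta$.

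Take a solution of (OP$_2$). If it lies on a rejected arc $\mathcal E$, then $\varphi^*\le\alpha(\mathcal E)\le\beta$. If not, it lies on an arc of $\mathcal R_k$ for every $k$, and $\varphi^*\le\alpha_k\to\beta$. Thus $\beta=\varphi^*$.

The three sequences lie in the compact set $T_0$, so they have cluster points. These belong to $Z$, because $Z$ is closed, $p^k,\bar z^k\in Z$, and $\hat z^k-p^k\to0$. At each of them $\varphi$ equals $\varphi^*$. By (3), they solve (OP$_2$). $\square$

**Remark 3.** When a run stops, every efficient point lies on a rejected arc. For $\varepsilon\le1$ the function $t\mapsto t+\varepsilon(|t|+1)$ is nondecreasing, so the returned point $\bar z$ satisfies $\varphi^*-\varphi(\bar z)\le\varepsilon(|\varphi(\bar z)|+1)$.

**Remark 4.** Suppose that $\varepsilon>0$ and that $\varphi$ is $L$-Lipschitz on $T_0$, and put $\kappa=LD/\varepsilon$. If iteration $N\ge1$ is reached, sum (6) over $k=1,\dots,N$. Using $\beta_{N+1}-\beta_1\le LD$, the Cauchy–Schwarz inequality and (5), we obtain

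$$N<\kappa+\kappa\sqrt{N/2}\le\kappa+N/2+\kappa^2/4.$$

Hence $N<2\kappa+\kappa^2/2$. We do not claim that this bound is sharp.

## 5. Application to the efficient set in the decision space

Let $X_E$ be the set of those $x\in X$ for which no $x'\in X$ has $f(x')\ge f(x)$ and $f(x')\ne f(x)$. For completeness we recover the link, noted in [9], between (OP$_2$), (GP) and the problem

$$\max\ \varphi(f(x))\quad\text{s.t. } x\in X_E. \tag{P$_{X_E}$}$$

**Proposition 5.** *If $z^*$ solves* (OP$_2$), *then every $x^*\in X$ with $f(x^*)\ge z^*$ solves both* (GP) *and* (P$_{X_E}$).

*Proof.* Since $z^*$ is efficient, $f(x^*)=z^*$ and $x^*\in X_E$. Since $\varphi$ is increasing, a maximizer of $\varphi$ on the compact set $f(X)$ belongs to $E(Z)$. Hence $\varphi(f(x))\le\varphi^*=\varphi(f(x^*))$ for all $x\in X$. $\square$

## 6. Illustrative example

**Example 1.** Let $f$ be the identity, let $\varepsilon=0$, and take

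$$X=\operatorname{conv}\{(0,6),(2,5),(5,2),(6,0)\},\qquad\varphi(z)=z_1+z_2-\tfrac12|z_1-3|.$$

*Iteration $k=0$.* We have $\hat z^0=(6,6)$, $p^0=(3.5,3.5)$ and $\beta_1=6.75$. Proposition 3(ii) reads $18.5+18.5+25\le72$. The right arc has bound $6.75$ and is rejected. The left arc has $S(\mathcal E)=\operatorname{conv}\{(0,6),(1,6),(3.5,3.5)\}$ and bound $7$.

*Iteration $k=1$.* The unique maximizer on this triangle is $\hat z^1=(3,4)$, which lies in $Z$. This is the situation of Remark 2, and the algorithm returns the exact solution $(3,4)$.

## 7. Conclusion

The convergence of Algorithm OS follows from the decrease of a single quantity, the sum of the squared chord lengths. The supporting lines enter only through the inclusions of Proposition 2. The same proof therefore applies to any bounding rule that uses a compact set between $T(\mathcal E)\cap Z$ and $T(\mathcal E)$.
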